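\documentclass[12pt]{article}
\usepackage{amsfonts, amsmath, amsthm, amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remarks}{Remarks}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\noindent THE DISPERSION NEEDED FOR A CENTRAL LIMIT THEOREM IN SIMPLE LINEAR EV REGRESSION MODELS

\vskip 3mm
\noindent Key Words: EV regression models; central limit theorem; minimax rate; Bhattacharyya bounds.

\vskip 3mm
\noindent 2020 MR Subject Classification: Primary 62F12, Secondary 62C20, 60F05.

\vskip 3mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

The LS slope in the simple linear errors-in-variables (EV) model is known to be asymptotically normal when the dispersion $S_n$ of the design grows faster than $n^2$. We determine how much dispersion is needed when any estimator may be used. Let the errors have $p\ge2$ moments and an unknown joint law. Near every non-normal shape of the design, the minimax rate is $S_n^{-1/2}+(n/S_n)^{(p+1)/2}$, so the threshold is $n^{1+1/p}$. It is $n^2$ only for the normal shape. The best asymptotic variance is a step function of the growth rate of $S_n$, with possible jumps at $n^2,n^{3/2},n^{4/3},\ldots$, and its values are given by the Bhattacharyya bounds of the shape.

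\vskip 5mm
\noindent 1. INTRODUCTION

An error in the regressor biases least squares, but the bias becomes harmless when the true regressors are spread widely enough. We ask how wide the spread has to be. The model is
\begin{equation}\label{model}
\eta_j=\theta+\beta x_j+\varepsilon_j,\qquad \xi_j=x_j+\delta_j,\qquad 1\le j\le n,
\end{equation}
where
\begin{description}
\item{(a)} $\theta,\beta,x_1,\ldots,x_n$ are unknown constants, and the $x_j$ may depend on $n$;
\item{(b)} the $(\delta_j,\varepsilon_j)$ are independent copies of a centred vector $(\delta,\varepsilon)$ with finite variances, whose law is unknown and whose components may be dependent;
\item{(c)} only the pairs $(\xi_j,\eta_j)$ are observed.
\end{description}
Put $\nu_j=\varepsilon_j-\beta\delta_j$, so that $\eta_j=\theta+\beta\xi_j+\nu_j$. Let $\sigma^2=Var(\nu_1)$ and $S_n=\sum_{j=1}^n(x_j-\bar x)^2$, and let $\hat\beta_n$ be the LS slope of $\eta$ on $\xi$.

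Liu and Chen (2005) characterized the consistency of $\hat\beta_n$ by $S_n/n\to\infty$. Miao, Yang and Shen (2007) proved that $\sqrt{S_n}(\hat\beta_n-\beta)/\sigma$ tends to $N(0,1)$ if the errors have $2+\alpha$ moments, no design point dominates, and
\begin{equation}\label{old}
n/\sqrt{S_n}\to0.
\end{equation}
They also showed that their proof cannot do without (\ref{old}), since it needs $\sum\delta_j^2/\sqrt{S_n}\to0$. The LS theory was later extended to serially dependent errors; see Zhang, Liu, Yu and Hu (2020).

The number $\alpha$ does not appear in (\ref{old}). Can moments be traded for dispersion once LS is given up, and at what cost in variance? The answer depends on the \emph{shape} of the design, by which we mean the limit $F$ of the empirical law $F_n$ of
$$u_j=(x_j-\bar x)/\tau,\qquad \tau=\sqrt{S_n/n}.$$
We prove the following.
\begin{description}
\item{(i)} With $p\ge2$ moments and $F$ not normal, the rate $\sqrt{S_n}$ is attainable if and only if $\liminf S_n/n^{1+1/p}>0$. For normal $F$ the condition is $\liminf S_n/n^2>0$. The minimax rate is found in both cases (Theorems \ref{rate} and \ref{iff}).
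\item{(ii)} If $n^{1+1/(K+1)}\ll S_n\ll n^{1+1/K}$ and $\delta$ has $K+1$ moments, the best variance that can be guaranteed is $\sigma^2/\{S_n(1-B_K(F))\}$. Here $B_K(F)$ is the Bhattacharyya bound of order $K$ for the location family of $F$. An explicit estimator attains it without knowing $F$ or the error law (Theorems \ref{clt} and \ref{lam}).
\end{description}

Several earlier works are close. When the error covariance is partly known, modified LS estimators need no condition like (\ref{old}); see Gleser (1981) and Martsynyuk (2007). For random regressors, Reiers{\o}l (1950) discovered the exceptional role of the normal law, and Spiegelman (1979) used non-normality for estimation. Bickel and Ritov (1987) found the efficiency bound under normal errors, and the step $K=1$ of (ii) should be seen as the counterpart of their bound.

Expansions for small measurement errors are due to Wolter and Fuller (1982) and Chesher (1991), among others. The nearest precedent for our estimator is Evdokimov and Zeleneev (2023). They cancel the bias to order $K$ using derivatives of moment functions with unknown coefficients, under a condition which reads $S_n\gg n^{1+1/(K+1)}$ in our notation. We use this idea. Their main limit theorem concerns a random sample, a measurement error independent of the other variables, and a given finite set of moment conditions assumed to identify the parameters. Here the design is deterministic, the two errors are arbitrarily dependent, and the optimal moment condition is learned from the data. We know of no earlier version of the minimax rate, of the necessity of $n^{1+1/p}$, or of the sequence of variance bounds in (ii).

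\vskip 3mm
\noindent 2. THE CENTRAL LIMIT THEOREM FOR A NEW ESTIMATOR OF PARAMETER $\beta$

Let $\mathcal F$ be the set of laws with mean $0$ and variance $1$, and let $\Phi$ be the standard normal law or its distribution function. Let $W$ be the quadratic Wasserstein distance; on $\mathcal F$ it metrizes weak convergence.

For $F\in\mathcal F$ and an integer $K\ge0$, let $R_K(F)$ be the space of all $r\in L^2(F)$ for which there are constants $c_k$ with
\begin{equation}\label{score}
\int gr\,dF=\sum_{k=0}^Kc_k\int g^{(k)}dF\qquad\text{for all }g\in C_c^\infty(\mathbb R).
\end{equation}
This space contains the constants and has dimension at most $K+1$. By a cutoff argument, (\ref{score}) extends to bounded smooth $g$ with bounded derivatives. Define $B_K(F)$ as the squared $L^2(F)$ norm of the projection of the identity function onto $R_K(F)$. Thus $0=B_0\le B_1\le\cdots\le1$.

If $F$ has a smooth density $f$ and the matrix $I=(\int f^{(k)}f^{(l)}/f)_{1\le k,l\le K}$ is finite, then $B_K(F)=(I^{-1})_{11}$. This is the bound of Bhattacharyya (1946), and $1/B_1$ is the Fisher information. We first record the two extreme cases.

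\begin{lem}\label{bhat}
Let $K\ge1$. Then $B_K(F)=1$ if and only if $F=\Phi$. If $F$ has no density that is continuous on the whole line, then $B_K(F)=0$.
\end{lem}

\begin{proof}
The equality $B_K(F)=1$ means that $r(u)=u$ satisfies (\ref{score}). This holds for $\Phi$, by integration by parts. Conversely, taking $g(u)=e^{i\omega u}$ shows that the characteristic function of $F$ solves $-i\varphi'(\omega)=\sum c_k(i\omega)^k\varphi(\omega)$. So $\varphi$ is the exponential of a polynomial. By the theorem of Marcinkiewicz (1939), a characteristic function of this form has a polynomial of degree at most two, whence $F=\Phi$.

If $B_K(F)>0$, then (\ref{score}) holds for some $r$ with last nonzero coefficient $c_k$, $k\ge1$. Integrate the distributional equation $rF=\sum_{l\le k}(-1)^lc_lF^{(l)}$ $k$ times. This expresses the measure $F$ as a polynomial plus a combination of primitives, of order at least one, of the finite measures $F$ and $rF$. Hence $F$ has a density. These primitives are then continuous, and so is the density.
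\end{proof}

We now define the estimator. Fix a real $q\ge1$ and put $K=\lceil q\rceil-1$, so that $K<q\le K+1$. For vectors write $\<a,b\>=n^{-1}\sum a_jb_j$ and $\|a\|^2=\<a,a\>$; functions act on vectors coordinatewise. Let $H$ be the real Sobolev space with norm
$$|g|_H^2=\sum_{k=0}^{K+2}\int_{\mathbb R}(g^{(k)})^2 .$$
Then $\sup|g^{(k)}|\le|g|_H$ for $k\le K+1$. For a law $G$ put
$$V(G)=\Big\{g\in H:\ \int g^{(k)}dG=0\ \text{ for }0\le k\le K\Big\}.$$
For a vector $a$, the notation $V(a)$ refers to its empirical law.

Let $\hat S_n=\sum(\xi_j-\bar\xi)^2$, $\hat\tau^2=\hat S_n/n$ and $z_j=(\xi_j-\bar\xi)/\hat\tau$. Given $\ell\ge1$, let
\begin{equation}\label{weights}
\hat g=\mathop{\rm argmin}_{g\in V(z)}\big\{\|z-g(z)\|^2+\ell^{-2}|g|_H^2\big\},\qquad w=\hat g(z).
\end{equation}
This is a smoothing spline problem with $K+1$ linear constraints. Define $\tilde\beta_n$ as the solution $b$ of
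\begin{equation}\label{est}
\sum_{j=1}^nw_j\sin\frac{\eta_j-\bar\eta-b(\xi_j-\bar\xi)}{\ell}=0
\end{equation}
nearest to $\hat\beta_n$. If this does not determine a unique number, put $\tilde\beta_n=0$. Finally, let $\hat e_n=\<w,z\>^2/\|w\|^2$, and let $\hat\sigma^2$ be the mean squared LS residual.

\begin{thm}\label{clt}
In model (\ref{model}), suppose that $\sigma>0$, $\ee|\delta|^q<\infty$, $F_n\to F\in\mathcal F$ with $F\ne\Phi$, and
\begin{equation}\label{new}
n^{1+1/q}/S_n\to0.
\end{equation}
Take $\ell=\hat\ell_n=\lceil\log(2+\min\{n,\hat\tau^q/\sqrt n\})\rceil$. Then there are constants $e_n\le1$ with $\liminf e_n\ge1-B_K(F)>0$ such that
$$\frac{\sqrt{e_nS_n}}{\sigma}(\tilde\beta_n-\beta)\xrightarrow{d}N(0,1),\qquad
\frac{\sqrt{\hat e_n\hat S_n}}{\hat\sigma}(\tilde\beta_n-\beta)\xrightarrow{d}N(0,1).$$
This remains true if $\theta$, $\beta$ and the error law vary with $n$ while the marginal laws of $\delta_1$ and $\nu_1$ stay fixed.
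\end{thm}

\begin{remarks}{\rm
If $B_K(F)=0$, then $e_n\to1$, and the limit theorem for LS is recovered with the same variance under (\ref{new}) instead of (\ref{old}). By Lemma \ref{bhat}, this covers equally spaced designs. It also covers $x_j=j^\gamma$, whose limiting density has a jump. For that design (\ref{old}) requires $\gamma>1/2$. Theorem \ref{clt} requires $\gamma>1/4$ if only the variances are finite, and allows every $\gamma>0$ if $\delta$ has all moments.

Smooth shapes do have a cost. For the standardized gamma law with shape parameter $a>2K$, the space $R_K$ is spanned by $1,x^{-1},\ldots,x^{-K}$ in the unstandardized variable $x$. The norm of the monic Laguerre polynomial of degree $K+1$ and parameter $a-1-2K$ gives $1-B_K=(K+1)/\binom aK$. For $a=10$, the variance factor $1/(1-B_K)$ rises from $1$ to $5$, $15$, $30$ and $42$ as $S_n$ falls below $n^2$, $n^{3/2}$, $n^{4/3}$ and $n^{5/4}$. Section 4 shows that these factors cannot be reduced.}
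\end{remarks}

\begin{proof}
The proof rests on five lemmas. Write $g\in H$ as $g(y)=\int\check g(\omega)e^{i\omega y}d\omega$. Then $|g|_H^2=\int|\check g|^2\mu$, where $\mu(\omega)=2\pi\sum_{k=0}^{K+2}\omega^{2k}$. Hence, if $D(-\omega)=\overline{D(\omega)}$,
\begin{equation}\label{dual}
\sup_{|g|_H\le1}\Big|\int\check gD\,d\omega\Big|^2=\int\frac{|D|^2}{\mu}\,d\omega .
\end{equation}

\begin{lem}\label{corr}
Let $G,G'$ have second moments at most $4$. Every $g\in V(G)$ is within $H$-distance $C\,W(G,G')|g|_H$ of $V(G')$, where $C$ depends only on $K$.
\end{lem}

\begin{proof}
The characteristic function $\varphi$ of $G'$ satisfies $|\varphi(\omega)|\ge1/2$ for $|\omega|\le1/2$. Apply (\ref{dual}) with $D(\omega)=\sum c_k(i\omega)^k\varphi(\omega)$. It shows that the Gram matrix of the $K+1$ functionals defining $V(G')$ has smallest eigenvalue at least a positive constant depending only on $K$. So the distance from $g$ to $V(G')$ is at most
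$$C\max_{k\le K}\Big|\int g^{(k)}d(G'-G)\Big|\le C\,W(G,G')|g|_H.\qedhere$$
\end{proof}

For nonrandom $\ell$, let $g_0$ minimize $J(g)=\|u-g(u)\|^2+\ell^{-2}|g|_H^2$ over $V(u)$. Put $v=g_0(u)$ and $d_n=1-J(g_0)$. These objects are not random. Since $J$ is quadratic,
\begin{equation}\label{quad}
J(g)-J(g_0)=\|g(u)-v\|^2+\ell^{-2}|g-g_0|_H^2,\qquad g\in V(u).
\end{equation}
Taking $g=0$, we find
\begin{equation}\label{vfacts}
d_n=\|v\|^2+\ell^{-2}|g_0|_H^2=\<u,v\>\le1,\qquad \max_j|v_j|\le\ell,\qquad \sum_jv_j=0.
\end{equation}

\begin{lem}\label{strength}
For $F\in\mathcal F$ and $\gamma>0$ there are $\kappa>0$ and $\ell_0\ge1$ such that $d_n\ge1-B_K(F)-\gamma$ whenever $W(F_n,F)\le\kappa$ and $\ell\ge\ell_0$.
\end{lem}

\begin{proof}
A linear functional on $H$ vanishes on $V(F)$ exactly when it is a combination of the functionals defining $V(F)$. As $C_c^\infty$ is dense in $H$, the orthogonal complement of $V(F)$ in $L^2(F)$ is therefore $R_K(F)$. Hence some $g\in V(F)$ has $\int(t-g(t))^2dF(t)<B_K(F)+\gamma/2$. Move $g$ into $V(F_n)$ by Lemma \ref{corr}. Since $t-g(t)$ is Lipschitz, the resulting function has $J\le B_K(F)+\gamma$ when $\kappa$ is small and $\ell$ is large.
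\end{proof}

In the next three lemmas all parameters may depend on $n$. We assume only that
\begin{equation}\label{stand}
\ell\ge1\text{ is nonrandom},\quad \ell^4/\tau\to0,\quad \sigma\text{ and }\ee|\delta|^{\max(q,2)}\text{ are bounded}.
\end{equation}
Put $y_j=u_j+\delta_j/\tau$, $\rho=\tau/\hat\tau$ and $\Delta=\|y-u\|=O_P(1/\tau)$. Then $z=\rho(y-\bar y)$. On the event $\Delta\le1/2$ we have $|\rho-1|\le2\Delta$ and $\|z-u\|\le2\Delta$. The function $g_1(t)=\hat g(\rho(t-\bar y))$ lies in $V(y)$, and $w=g_1(y)$. As in (\ref{vfacts}), we have $|\hat g|_H\le\ell$, $\|w\|\le1$ and $\sum w_j=0$.

\begin{lem}\label{stable}
Under (\ref{stand}), $|g_1-g_0|_H+\|w-v\|=O_P(\ell^2\tau^{-1/2})$.
\end{lem}

\begin{proof}
Work on the event $\Delta\le1/2$. The function $g_1$ minimizes
$$J_1(g)=\|z-g(y)\|^2+\ell^{-2}\sum_{k=0}^{K+2}\rho^{1-2k}\int(g^{(k)})^2$$
over $V(y)$, and $|g_1|_H\le C\ell$. Lemma \ref{corr} gives $\tilde g_1\in V(u)$ and $\tilde g_0\in V(y)$ with $|\tilde g_k-g_k|_H\le C\ell\Delta$ for $k=0,1$. If $g$ and $\tilde g$ have norms at most $C\ell$ and are at distance at most $C\ell\Delta$, then $|J(g)-J_1(\tilde g)|\le C'\ell^2\Delta$. Therefore
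$$J(\tilde g_1)\le J_1(g_1)+C'\ell^2\Delta\le J_1(\tilde g_0)+C'\ell^2\Delta\le J(g_0)+2C'\ell^2\Delta .$$
By (\ref{quad}), $|\tilde g_1-g_0|_H\le C\ell^2\sqrt\Delta$. Finally, $\|w-v\|\le|g_1-g_0|_H+\ell\Delta$.
\end{proof}

Let $\psi(t)=\ell\sin(t/\ell)$. In the variable $t=\hat\tau(b-\beta)$, equation (\ref{est}) reads
$$\Psi(t):=\<w,\psi(\nu-\bar\nu-tz)\>=0.$$
The next lemma shows that the constraints remove the bias. Because $\psi$ is bounded, it needs no mixed moment of $\nu$ and $\delta$.

\begin{lem}\label{bias}
Under (\ref{stand}),
$$\Psi(0)=\<v,\psi(\nu)\>+O_P\big(\ell^2\tau^{-q}+n^{-1/2}(\ell^{-1}+\ell^2\tau^{-1/2})\big),$$
and $\<v,\psi(\nu)\>=O_P(n^{-1/2})$.
\end{lem}

\begin{proof}
We first find a real polynomial $P(t)=\sum_{k\le K}\gamma_kt^k$, with $\gamma_0=\ee\psi(\nu_1)$ and $|\gamma_k|\le C\ell$, such that
\begin{equation}\label{poly}
\big|\ee[\psi(\nu_1)e^{is\delta_1}]-P(is)\,\ee e^{is\delta_1}\big|\le C\ell|s|^q,\qquad s\in\mathbb R.
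\end{equation}
The two expectations differ from their Taylor polynomials of degree $K$ by at most $C\ell|s|^q$ and $C|s|^q$ respectively. The second polynomial has constant term $1$. Let $P(is)$ be the power series of the quotient of the two polynomials, truncated at degree $K$. This gives (\ref{poly}) for $|s|\le1$. For $|s|>1$ the left side is at most $C\ell|s|^K$.

Now put
$$D(\omega)=\frac1n\sum_{j=1}^n\Big\{\big(\psi(\nu_j)-P(i\omega/\tau)\big)e^{i\omega y_j}-\big(\psi(\nu_j)-\gamma_0\big)e^{i\omega u_j}\Big\}.$$
By (\ref{poly}), $|\ee D(\omega)|\le C\ell|\omega/\tau|^q$. The summands are independent, and the $j$th is bounded by $C\ell\tau^{-1}(1+|\omega|)^{K+1}(1+|\delta_j|)$. Since $(1+|\omega|)^{2K+2}/\mu(\omega)$ is integrable,
$$\ee\int|D|^2/\mu\le C\ell^2(\tau^{-2q}+n^{-1}\tau^{-2}).$$
Integrate $D$ against $\check g_1$. The polynomial contributes a combination of the averages $\<g_1^{(k)}(y),1\>$, $k\le K$, and these vanish. So (\ref{dual}) gives
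$$\<w,\psi(\nu)\>=\<g_1(u),\psi(\nu)-\gamma_0\>+O_P\big(\ell^2(\tau^{-q}+n^{-1/2}\tau^{-1})\big).$$
As $Var\,\psi(\nu_1)\le\sigma^2$, a second use of (\ref{dual}) gives
$$\sup_{|g|_H\le1}|\<g(u),\psi(\nu)-\gamma_0\>|=O_P(n^{-1/2}).$$
By Lemma \ref{stable}, replacing $g_1$ with $g_0$ thus costs $O_P(n^{-1/2}\ell^2\tau^{-1/2})$. The resulting term equals $\<v,\psi(\nu)\>$, which has mean $0$ and variance at most $\sigma^2/n$.

It remains to insert $\bar\nu$. We have $|\psi'(t)-1|\le|t|/\ell$, $\sum w_j=0$ and $\|w\|\le1$. The mean value theorem therefore gives $|\Psi(0)-\<w,\psi(\nu)\>|\le2|\bar\nu|\,\|\nu\|/\ell=O_P(n^{-1/2}\ell^{-1})$.
\end{proof}

\begin{lem}\label{root}
Assume (\ref{stand}), and that $d_n\ge d$ and $\ell\ge2\sigma^2/d$ for a constant $d>0$. With probability tending to one,
$$\hat\tau(\tilde\beta_n-\beta)=\Psi(0)/d_n^*,\qquad\text{where }|d_n^*-d_n|\le\sigma^2/(2\ell)+o_P(1).$$
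\end{lem}

\begin{proof}
Since $|w_j|\le\ell$, for all $t$ we have
$$|\Psi'(t)+\<w,z\>|\le\frac\ell n\sum_{j}|u_j|\Big(1-\cos\frac{\nu_j}\ell\Big)+2\ell\|z-u\|+|\bar\nu|+|t|.$$
The first term on the right has mean at most $\sigma^2/(2\ell)$ and variance at most $\sigma^2/n$. Also $\<w,z\>=d_n+o_P(1)$ by Lemma \ref{stable}. Hence, uniformly in $t$,
\begin{equation}\label{slope}
|\Psi'(t)+d_n|\le\sigma^2/(2\ell)+|t|+o_P(1).
\end{equation}
So, with probability tending to one, $\Psi'\le-d/4$ on $[-d/4,d/4]$. By Lemma \ref{bias}, $\Psi(0)=o_P(1)$. It follows that $\Psi$ has exactly one zero in this interval, and that this zero is $o_P(1)$. It is the zero selected by $\tilde\beta_n$, because
$$\hat\tau(\hat\beta_n-\beta)=\<z,\nu\>=\<u,\nu\>+O_P(\Delta)=o_P(1).$$
Now apply the mean value theorem and (\ref{slope}).
\end{proof}

We can now prove Theorem \ref{clt}. Condition (\ref{new}) says that $\tau^q/\sqrt n\to\infty$. Define $\ell_n$ like $\hat\ell_n$, with $\tau$ in place of $\hat\tau$. Then $|\hat\ell_n-\ell_n|\le1$ with probability tending to one. Each of the three sequences $\ell=\ell_n-1,\ell_n,\ell_n+1$ satisfies
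$$\ell\to\infty,\qquad \ell^4/\tau\to0,\qquad \ell^2/n\to0,\qquad \ell^2\sqrt n\,\tau^{-q}\to0.$$
Lemmas \ref{bhat} and \ref{strength} give $\liminf d_n\ge1-B_K(F)>0$. The variable $\sqrt n\<v,\psi(\nu)-\nu\>$ is centred, and its variance is at most $\ee(\psi(\nu_1)-\nu_1)^2\to0$. So Lemmas \ref{bias} and \ref{root} give, for each of the three sequences,
\begin{equation}\label{lin}
\sqrt{S_n}(\tilde\beta_n-\beta)=\frac1{d_n\sqrt n}\sum_{j=1}^nv_j\nu_j+o_P(1).
\end{equation}
The three functionals $J$ agree up to a factor $1+o(1)$. By (\ref{quad}), the three vectors $v$ are within $o(1)$ of each other in $\|\cdot\|$. Hence (\ref{lin}) holds for $\ell=\hat\ell_n$, with $v$ and $d_n$ taken from $\ell_n$.

Put $e_n=d_n^2/\|v\|^2$. By (\ref{vfacts}), $d_n\le e_n\le1$, $\|v\|\ge d_n$ and $\max|v_j|/\sqrt n\to0$. Lindeberg's theorem gives the first limit. The second follows because $\hat e_n-e_n\to0$, $\hat S_n/S_n\to1$ and $\hat\sigma^2=\|\nu-\bar\nu\|^2-\<z,\nu\>^2\to\sigma^2$ in probability. All the estimates depend on the errors only through the marginal laws of $\delta_1$ and $\nu_1$.
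\end{proof}

\vskip 3mm
\noindent 3. THE CENTRAL LIMIT THEOREM FOR A NEW ESTIMATOR OF PARAMETER $\theta$

For the intercept we use $\tilde\theta_n=\bar\eta-\tilde\beta_n\bar\xi$. Miao, Yang and Shen (2007) treated the LS intercept under (\ref{old}) and the further condition $S_n/(n\bar x^2)\to\infty$.

\begin{thm}\label{intercept}
Under the assumptions of Theorem \ref{clt},
$$\frac{\tilde\theta_n-\theta}{\sigma\sqrt{1/n+\bar x^2/(e_nS_n)}}\xrightarrow{d}N(0,1).$$
\end{thm}

\begin{remarks}{\rm
If $S_n/(n\bar x^2)\to\infty$, the denominator is equivalent to $\sigma/\sqrt n$. In that case, weakening (\ref{old}) to (\ref{new}) costs nothing for the intercept, for every non-normal shape.}
\end{remarks}

\begin{proof}
We have $\tilde\theta_n-\theta=\bar\nu-(\tilde\beta_n-\beta)\bar x-(\tilde\beta_n-\beta)\bar\delta$, and the last term is $o_P(n^{-1/2})$. By (\ref{lin}), $\sum v_j=0$ and Lindeberg's theorem, the pair $\sigma^{-1}(\sqrt n\,\bar\nu,\sqrt{e_nS_n}(\tilde\beta_n-\beta))$ tends to a standard normal vector. Up to $o_P(1)$, the ratio in the theorem is the scalar product of this pair with a nonrandom unit vector. It suffices to consider subsequences along which that vector converges, and there the claim is clear.
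\end{proof}

\vskip 3mm
\noindent 4. FURTHER DISCUSSIONS

We show that neither the exponent nor the variance in Theorem \ref{clt} can be improved. Fix $F\in\mathcal F$ and a sequence $s_n$ with $\lambda=\lambda_n=\sqrt{s_n/n}\to\infty$. Let $\mathcal X_n(\kappa)$ be the set of designs with
$$W(F_n,F)\le\kappa,\qquad |S_n/s_n-1|\le\kappa .$$
Let $U_j$ be i.i.d.\ with a law $G\in\mathcal F$ such that $W(G,F)<\kappa$. By the law of large numbers, the random design $x_j=\lambda U_j$ lies in $\mathcal X_n(\kappa)$ with probability tending to one. A lower bound for an error probability under this design is therefore, up to $o(1)$, a lower bound for its supremum over $\mathcal X_n(\kappa)$.

In the next two theorems, $p\ge2$ is a real number and
$$q=p\ \text{ if }F\ne\Phi,\qquad q=1\ \text{ if }F=\Phi .$$
Let $\mathcal P_n(\kappa,M)$ consist of the models (\ref{model}) with design in $\mathcal X_n(\kappa)$ and with $|\beta|$, $\ee|\delta|^p$ and $\ee|\varepsilon|^p$ at most $M$.

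\begin{thm}\label{rate}
For all sufficiently small $\kappa>0$ and all $M>0$, the minimax rate over $\mathcal P_n(\kappa,M)$ is
$$a_n=s_n^{-1/2}+(n/s_n)^{(q+1)/2}.$$
That is, for a suitable fixed $\ell$,
$$\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P_n(\kappa,M)}\pp(|\tilde\beta_n-\beta|>Aa_n)=0,$$
and there is $c>0$ such that every sequence of estimators $T_n$ satisfies
$$\liminf_{n\to\infty}\sup_{\mathcal P_n(\kappa,M)}\pp(|T_n-\beta|\ge ca_n)\ge1/4.$$
\end{thm}

The threshold is the same when the slope and the error law are not allowed to change with $n$.

\begin{thm}\label{iff}
The following are equivalent.
\begin{description}
\item{$(i)$} There are estimators $T_n$ such that $\sqrt{S_n}(T_n-\beta)=O_P(1)$ for all fixed $\theta,\beta$, every fixed error law with $p$ moments, and every sequence of designs with $F_n\to F$ and $S_n/s_n\to1$.
\item{$(ii)$} $\liminf s_n/n^{1+1/q}>0$.
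\end{description}
\end{thm}

\begin{remarks}{\rm
Thus $n^2$ is the true barrier for exactly one shape. For all others, $2+\alpha$ moments correspond to the barrier $n^{(3+\alpha)/(2+\alpha)}$. The lower bounds of this section use two features of (\ref{model}): the two errors may be dependent, and the design may change with $n$. They are not claimed for submodels in which the errors are known to be independent, or in which the index $j$ carries information about $x_j$.}
\end{remarks}

Both proofs use two models with different slopes and the same observed law. We start from a lattice law whose characteristic function has no zero. The inversion of such laws by Wiener's lemma is familiar from the theory of quasi-infinite divisibility; see Lindner, Pan and Sato (2018).

\begin{lem}\label{pair}
For $\kappa,M>0$ there are $c>0$ and $G\in\mathcal F$ with $W(G,F)<\kappa$ such that the following holds. If $\lambda\ge1$ and $0<b\le c\lambda^{-q-1}$, there are centred laws $Q_0,Q_1$ of $(\delta,\varepsilon)$, with $p$th absolute moments at most $M$, for which the law of
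$$(\lambda U+\delta,\ kb\lambda U+\varepsilon)$$
is the same for $k=0$ and $k=1$. Here $U\sim G$ and $(\delta,\varepsilon)\sim Q_k$ are independent.
\end{lem}

\begin{proof}
Below, $\gamma\in(0,1)$ is a constant chosen small enough for the moment bound to hold.

If $F=\Phi$, take $G=\Phi$ and $c=\gamma^2/2$. Let $Q_k$ be centred normal with variances $\gamma^2$ and $\gamma^2-kb^2\lambda^2$ and with covariance $-kb\lambda^2$.

Now let $q=p$. Approximate $F$ in $W$ by a law on a finite arithmetic progression. Multiplying its $l$th mass by $t^l$ and renormalizing divides the zeros of its generating polynomial by $t$. For a suitable $t$ near $1$, no zero lies on the unit circle. After standardizing, we obtain $G\in\mathcal F$ with $W(G,F)<\kappa$, supported by a finite subset of some $u_0+h\mathbb Z$.

The Laurent series of the reciprocal of the generating polynomial defines a signed measure $G^{-1}$ on $-u_0+h\mathbb Z$. Its masses decay geometrically, and $G*G^{-1}$ is the unit mass at $0$. Let $\Lambda$ be the law on $h\mathbb Z$ with $\Lambda\{hl\}$ proportional to $\varrho^{|l|}$, where $\varrho<1$ is larger than the decay ratio of $G^{-1}$. Then
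\begin{equation}\label{dom}
|G^{-1}\{x-u\}|+|(\Lambda*G^{-1})\{x-u\}|\le C\Lambda\{x\}
\end{equation}
for all $x\in h\mathbb Z$ and all $u$ in the support of $G$.

Let $A$ be the mixture that gives weight $\gamma\lambda^{-p}$ to $\Lambda$ and the remaining weight to the point $0$. Let $f(y)=e^{-|y|/\gamma}/(2\gamma)$. Under $Q_k$, give $(\delta/\lambda,\varepsilon)$ the density $f_k$ on $h\mathbb Z\times\mathbb R$, where
\begin{align*}
f_1(x,y)&=A\{x\}f(y),\\
f_0(x,y)&=\sum_uG\{u\}\,(A*G^{-1})\{x-u\}\,f(y-b\lambda u).
\end{align*}
These formulas agree when $b=0$. For $b\lambda\le1$ and $u$ in the support of $G$, we have $|f(y-b\lambda u)-f(y)|\le Cb\lambda f(y)$. Since $b\lambda\le c\lambda^{-p}$, (\ref{dom}) gives, for small $c$,
$$|f_0-f_1|(x,y)\le Cc\lambda^{-p}\Lambda\{x\}f(y)\le\tfrac12f_1(x,y).$$
So $f_0$ is positive, and the moment bound holds for both densities uniformly in $\lambda$. The convolution of $f_0$ with the law of $(U,0)$ equals the convolution of $f_1$ with the law of $(U,b\lambda U)$. This is the required identity. It also shows that $f_0$ has total mass one and mean zero.
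\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
With $K=\lceil q\rceil-1$, the number $d=(1-B_K(F))/2$ is positive in both cases. By Lemma \ref{strength}, choose $\kappa<1$ and $\ell_0$ so that $d_n\ge d$ for $\ell\ge\ell_0$. Fix $\ell\ge\ell_0$ with $\ell\ge2\sigma^2/d$ throughout the class. Along every sequence of models in $\mathcal P_n(\kappa,M)$, Lemmas \ref{bias} and \ref{root} give
$$\tilde\beta_n-\beta=O_P\big(\tau^{-1}(n^{-1/2}+\tau^{-q})\big)=O_P(a_n).$$
This is equivalent to the uniform upper bound.

For the lower bound take $\theta=0$ and $x_j=\lambda U_j$. By Lemma \ref{pair}, the slopes $0$ and $b=c\lambda^{-q-1}$ can produce the same law of the data. Under one of them, $|T_n-\beta|\ge b/2$ has probability at least $1/2$.

Next, let $\delta_1,\nu_1$ be independent $N(0,\gamma^2)$ variables with $\gamma$ small, and compare the slopes $0$ and $b=cs_n^{-1/2}$. The Kullback--Leibler divergence between the two samples is $c^2(1+\gamma^2/\lambda^2)/(2\gamma^2)$. For small $c$ their total variation distance is at most $1/2$. Under one of them, $|T_n-\beta|\ge b/2$ then has probability at least $1/4$. For each $n$, use the comparison with the larger $b$.
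\end{proof}

\begin{proof}[Proof of Theorem \ref{iff}]
Under $(ii)$ we have $a_n=O(s_n^{-1/2})$. Use $\tilde\beta_n$ with $\ell=\ell_0+\lceil2\hat\sigma^2/d\rceil$. With probability tending to one, $\ell$ lies in a fixed finite set of values, and the preceding proof applies to each of them. This gives $(i)$.

Suppose that $(ii)$ fails. For $m\ge1$, apply Lemma \ref{pair} with $\kappa=1/m$ and $M=2^{-mp}$, obtaining $G_m$ and $c_m$. Since $\liminf\lambda_n^q/\sqrt n=0$ and $\lambda_n\to\infty$, there are $n_1<n_2<\cdots$ such that $b_m=m\,s_{n_m}^{-1/2}$ satisfies
$$b_m\le c_m\lambda_{n_m}^{-q-1},\qquad \sqrt{n_m}\,b_m\le2^{-m}.$$
We may also require that the random design of size $n_m$ built from $G_m$ lies in $\mathcal X_{n_m}(1/m)$ with probability at least $1-1/m$. Let $Q_{m,0},Q_{m,1}$ be the laws given by the lemma for $b_m$ and $\lambda_{n_m}$.

For $k\in\{0,1\}^{\mathbb N}$, take independent vectors $(\delta^{(m)},\varepsilon^{(m)})\sim Q_{m,k_m}$ and an independent standard normal variable $N$. Put $\theta=0$ and
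$$\beta=\sum_mk_mb_m,\qquad\delta=\sum_m\delta^{(m)},\qquad\nu=N+\sum_m(\varepsilon^{(m)}-k_mb_m\delta^{(m)}),$$
and let $\varepsilon=\nu+\beta\delta$. The series converge in $L^p$, so each $k$ defines a fixed slope and a fixed error law.

Fix $m$ and use the $m$th random design. Let a prime indicate that the $m$th term of a series is omitted. One observation satisfies
$$\xi=(\lambda U+\delta^{(m)})+\delta',\qquad
\eta-\beta'\xi=(k_mb_m\lambda U+\varepsilon^{(m)})+\nu'+k_mb_m\delta' .$$
The two terms in parentheses are independent of $(\delta',\nu')$, and their joint law does not depend on $k_m$. Since $\nu'$ contains $N$, the two samples obtained from $k_m=0$ and $k_m=1$ have Kullback--Leibler divergence at most $n_mb_m^2\,\ee(\delta')^2/2\le4^{-m}$. Their slopes differ by $b_m$.

Now choose $k$ by fair coin tossing. The average of $\pp(|T_{n_m}-\beta|\ge b_m/2)$ over $k$ and the design is at least $1/2-o(1)$. The law of the design does not depend on $k$, so the same bound holds for some nonrandom design in $\mathcal X_{n_m}(1/m)$. By Fatou's lemma, some $k$ satisfies
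$$\limsup_{m\to\infty}\pp\big(\sqrt{s_{n_m}}\,|T_{n_m}-\beta|\ge m/2\big)\ge1/2.$$
For the remaining $n$, choose any designs with $F_n\to F$ and $S_n=s_n$. Then $(i)$ fails.
\end{proof}

We turn to the variance. Fix $K\ge1$, $\sigma>0$, and a continuous positive density $f$ with mean zero and finite absolute moment of order $K+1$; a normal density is allowed. Let $\mathcal N_n(\kappa)$ consist of the models (\ref{model}) with design in $\mathcal X_n(\kappa)$ in which $\delta_1$ has density $f$ and $\nu_1\sim N(0,\sigma^2)$. Both marginal laws are thus known, but the dependence between $\delta_1$ and $\nu_1$ is not.

\begin{thm}\label{lam}
Let $F\ne\Phi$, $n^{1+1/(K+1)}/s_n\to0$ and $s_n/n^{1+1/K}\to0$. For all $t,\kappa>0$ and all estimators $T_n$,
$$\liminf_{n\to\infty}\sup_{\mathcal N_n(\kappa)}\pp\big(\sqrt{s_n}\,|T_n-\beta|>t\big)\ge2\Phi\Big(-\frac t\sigma\sqrt{1-B_K(F)}\Big).$$
The estimator of Theorem \ref{clt} with $q=K+1$ attains this bound:
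$$\lim_{\kappa\downarrow0}\limsup_{n\to\infty}\sup_{\mathcal N_n(\kappa)}\pp\big(\sqrt{s_n}\,|\tilde\beta_n-\beta|>t\big)=2\Phi\Big(-\frac t\sigma\sqrt{1-B_K(F)}\Big).$$
\end{thm}

\begin{proof}
Theorem \ref{clt} applies along any sequence of models in $\mathcal N_n(\kappa_n)$ with $\kappa_n\to0$. This gives the inequality $\le$ in the second display. It remains to prove the first display, and we may take $\sigma=1$.

We use the H\'ajek--Le Cam theorem in the following form (van der Vaart and Wellner (1996), Theorem 3.11.5). Suppose that under $\pp_{n,0}$, for every real $h$,
$$\log\frac{d\pp_{n,h}}{d\pp_{n,0}}=hY_n-\frac{h^2I}{2}+o_P(1),\qquad Y_n\xrightarrow{d}N(0,I),\quad I>0.$$
Then, for any statistics $\hat h_n$, the supremum over finite sets $E\subset\mathbb R$ of $\liminf_n\max_{h\in E}\pp_{n,h}(|\hat h_n-h|>t)$ is at least $2\Phi(-t\sqrt I)$.

Let $U\sim F$ be independent of the errors, and put $Z=U+\delta/\lambda$. Let $r$ be the projection of the identity onto $R_K(F)$, so that $\ee(U-r(U))^2=1-B_K(F)$. Since $\ee r(U)=0$, we have $c_0=0$ in (\ref{score}). For a smooth compactly supported probability density $\chi$, define
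$$\zeta(x)=\sum_{k=1}^Kc_k(-\lambda)^k\chi^{(k)}(x)/f(x).$$
Then $\ee\zeta(\delta)=0$ and $\sup|\zeta|\le C_\chi\lambda^K=o(\sqrt n)$. For $g\in C_c^\infty$, integration by parts and (\ref{score}) give
$$\ee[\zeta(\delta)g(Z)]=\int\chi(x)\sum_kc_k\,\ee g^{(k)}(U+x/\lambda)\,dx=\ee\Big[r(U)\frac{\chi(\delta)}{f(\delta)}g(Z)\Big].$$
Hence $R:=\ee[\zeta(\delta)\mid Z]=\ee[r(U)\chi(\delta)/f(\delta)\mid Z]$.

By truncating and mollifying $f$, choose $\chi=\chi_n$ with $\chi(\delta)/f(\delta)\to1$ in $L^2$, so slowly that $\sup|\zeta|=o(\sqrt n)$ still holds. We also have $\ee[r(U)\mid Z]\to r(U)$ in $L^2$, because $Z\to U$ in $L^2$ and $r$ can be approximated by Lipschitz functions. Therefore $R\to r(U)$ in $L^2$.

Choose $L=L_n\to\infty$ with $L\sup|\zeta|=o(\sqrt n)$, and put $\psi(y)=L\sin(y/L)$. Let $\phi$ be the standard normal density. Define $\pp_{n,h}$ by taking $\theta=0$, $\beta=h/\sqrt{s_n}$ and $x_j=\lambda U_j$, and giving $(\delta_j,\nu_j)$ the density
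$$f(x)\phi(y)\{1-hn^{-1/2}\zeta(x)\psi(y)\}.$$
For large $n$ this is a probability density with marginals $f$ and $\phi$. The law of $Z_j=\xi_j/\lambda$ does not depend on $h$, and $\eta_j=hZ_j/\sqrt n+\nu_j$. So the likelihood ratio of the data is
$$\prod_{j=1}^n\exp\Big(\frac{hZ_j\eta_j}{\sqrt n}-\frac{h^2Z_j^2}{2n}\Big)\Big(1-\frac{hX_j}{\sqrt n}\Big),\qquad X_j=R_j\,\psi\Big(\eta_j-\frac{hZ_j}{\sqrt n}\Big).$$

Under $\pp_{n,0}$, the $\eta_j$ are standard normal and independent of the $(U_j,\delta_j)$. We have $\max|X_j|=o(\sqrt n)$ and $|X_j-R_j\psi(\eta_j)|\le o(1)|Z_j|$, while $R_j\psi(\eta_j)\to r(U_j)\eta_j$ in $L^2$. Thus $n^{-1}\sum X_j^2\to\ee r(U)^2$ in probability. Moreover, $R_j\psi(\eta_j)$ is centred, $|\psi'|\le1$, and $\psi'\to1$ locally uniformly. The mean value theorem therefore gives
$$\frac1{\sqrt n}\sum_jX_j=\frac1{\sqrt n}\sum_jr(U_j)\eta_j-h\,\ee[Ur(U)]+o_P(1).$$
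Expanding the logarithm, we find that the log likelihood ratio equals
$$\frac h{\sqrt n}\sum_{j=1}^n\big(U_j-r(U_j)\big)\eta_j-\frac{h^2}2\,\ee\big(U-r(U)\big)^2+o_P(1).$$
The H\'ajek--Le Cam theorem applies with $I=1-B_K(F)$ and $\hat h_n=\sqrt{s_n}\,T_n$. Since the random design lies in $\mathcal X_n(\kappa)$ with probability tending to one, the lower bound follows.
\end{proof}

\vskip 3mm
\noindent BIBLIOGRAPHY

\vskip 3mm
\noindent Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. {\it Sankhy\=a}, {\bf 8}, 1-14.

\vskip 3mm
\noindent Bickel, P.J. and Ritov, Y. (1987). Efficient estimation in the errors in variables model. {\it Ann. Statist.}, {\bf 15}, 513-540.

\vskip 3mm
\noindent Chesher, A. (1991). The effect of measurement error. {\it Biometrika}, {\bf 78}, 451-462.

\vskip 3mm
\noindent Evdokimov, K.S. and Zeleneev, A. (2023). Simple estimation of semiparametric models with measurement errors. arXiv:2306.14311.

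\vskip 3mm
\noindent Gleser, L.J. (1981). Estimation in a multivariate ``errors in variables'' regression model: Large sample results. {\it Ann. Statist.}, {\bf 9}, 24-44.

\vskip 3mm
\noindent Lindner, A., Pan, L. and Sato, K. (2018). On quasi-infinitely divisible distributions. {\it Trans. Amer. Math. Soc.}, {\bf 370}, 8483-8520.

\vskip 3mm
\noindent Liu, J.X. and Chen, X.R. (2005). Consistency of LS estimator in simple linear EV regression models. {\it Acta Math. Sci.}, {\bf 25B}, 50-58.

\vskip 3mm
\noindent Marcinkiewicz, J. (1939). Sur une propri\'et\'e de la loi de Gauss. {\it Math. Z.}, {\bf 44}, 612-618.

\vskip 3mm
\noindent Martsynyuk, Yu.V. (2007). New multivariate central limit theorems in linear structural and functional error-in-variables models. {\it Electron. J. Statist.}, {\bf 1}, 347-380.

\vskip 3mm
\noindent Miao, Y., Yang, G. and Shen, L. (2007). The central limit theorem for LS estimator in simple linear EV regression models. arXiv:math/0701162.

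\vskip 3mm
\noindent Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables which are subject to error. {\it Econometrica}, {\bf 18}, 375-389.

\vskip 3mm
\noindent Spiegelman, C. (1979). On estimating the slope of a straight line when both variables are subject to error. {\it Ann. Statist.}, {\bf 7}, 201-206.

\vskip 3mm
\noindent van der Vaart, A.W. and Wellner, J.A. (1996). {\it Weak Convergence and Empirical Processes.} Springer, New York.

\vskip 3mm
\noindent Wolter, K.M. and Fuller, W.A. (1982). Estimation of nonlinear errors-in-variables models. {\it Ann. Statist.}, {\bf 10}, 539-548.

\vskip 3mm
\noindent Zhang, Y., Liu, X., Yu, Y. and Hu, H. (2020). Asymptotic normality and mean consistency of LS estimators in the errors-in-variables model with dependent errors. {\it Open Math.}, {\bf 18}, doi:10.1515/math-2020-0052.

\end{document}
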